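# Privacy-Preserving Average Consensus Algorithms with Few Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Li proved that, with one private perturbation on every edge of a strongly connected balanced graph, an honest-but-curious agent can determine another agent's initial state only when it is that agent's sole neighbor. Keeping their notion of privacy, we obtain the same conclusion on every fixed, known, strongly connected graph with one scalar perturbation in the whole network. We then protect every agent against any $t$ colluders. On every $40(t+1)^3$-connected undirected graph, $t(t+1)/2$ perturbations suffice, whatever the number $N$ of agents, and no algorithm with real-analytic messages can use fewer. On directed graphs, $t(2t+1)$ perturbations suffice once the connectivity exceeds a function of $t$, and $O(t^2\log N)$ suffice at connectivity of order $t\log(t\log N)$. For $t\ge2$, connectivity $t-1$ can force $(N-t+1)/3$ perturbations. All the proposed algorithms are linear and reach the exact average in finite time.

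## I. Introduction

Average consensus allows a network to compute the mean of its agents' initial states by local communication. Since these states may be confidential, many algorithms disguise the transmitted values with privately chosen numbers, which we call perturbations. Each perturbation has to be generated unpredictably and kept secret, so it is natural to ask how many are needed.

In [2], [3], the agents perturb the values that they broadcast. Perturbations were attached to edges in [4] and by Xiong and Li [1]. The main theorem of [1] concerns strongly connected balanced graphs: a curious agent can determine a target's initial state exactly when the target has no other neighbor. Unbalanced graphs and colluding attackers have since been treated in [5], and [6] shows that an agent cannot be protected when all its neighbors collude. The topological condition is therefore settled. In all these algorithms, however, the number of perturbations grows with the network.

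Randomness has been counted more closely in cryptography, under the stronger requirement that the attackers learn nothing beyond the sum. Against one attacker, one random value suffices if the graph has a Hamiltonian cycle. On complete graphs with $t$ colluders, parity can be computed with $O(t^2\log(N/t))$ random bits [8] and requires $\Omega(t^2)$ [10]. For such graphs the exact cost is known when $t=N-2$ [9], and so is the rate for long inputs [11]. On incomplete graphs the cost can be much higher. Even against one attacker, $\kappa$-connected graphs need $\lceil (N-2)/(\kappa-1)\rceil-1$ random bits in the worst case [12].

We show that this growth with $N$ can be avoided for the guarantee stated in [1], namely that each individual initial state remains completely undetermined. A state that has already been disguised can serve as the perturbation for other agents. Hiding data behind other data is familiar from weakly secure network coding [13]. The difficulty here is to keep the process going through an entire network whose relays are themselves curious. We obtain the following bounds.

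| Attackers | Graph | Number of scalar perturbations |
|---|---|---|
| $1$ | any strongly connected graph | $1$ suffices (Theorem 2) |
| $t$ | undirected, $40(t+1)^3$-connected | $t(t+1)/2$ suffice (Theorem 3) |
| $t$ | directed, connectivity large in terms of $t$ | $t(2t+1)$ suffice (Theorem 3) |
| $t$ | directed, connectivity at least $8t(1+\ln M)$ | $M=\lceil 11t(t+1)\ln N\rceil$ suffice (Theorem 4) |
| $t$ | any graph, analytic algorithms protecting all agents | $t(t+1)/2$ are necessary (Theorem 5) |
| $t\ge2$ | certain $(t-1)$-connected graphs | $(N-t+1)/3$ are necessary (Theorem 6) |

The first row improves the discrete-time theorem of [1] directly. Balance is no longer assumed, and one perturbation replaces one per edge. The second and fifth rows determine the optimum exactly on highly connected undirected graphs. Unlike the rule of [1], our algorithms are designed in advance from the graph.

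Section II formulates the problem. Section III treats a single attacker and Section IV treats coalitions. Lower bounds are proved in Section V, an example is given in Section VI, and Section VII concludes.

## II. Problem Formulation

Consider $N\ge3$ agents on a fixed, publicly known directed graph $\mathcal G=(\mathcal V,\mathcal E)$. An edge $(i,j)$ allows $i$ to send to $j$. Two agents are *neighbors* if an edge joins them in either direction. The graph is *undirected* if its edges come in opposite pairs. It is *$\kappa$-connected* if $N>\kappa$ and it remains strongly connected after any set of fewer than $\kappa$ agents is deleted.

**Assumption 1.** $\mathcal G$ is strongly connected.

Agent $i$ holds an initial state $x_i\in\mathbb R$ and privately chooses $p_i\in\mathbb R^{\rho_i}$, where $\rho_i\ge0$. The *number of perturbations* is $\rho=\sum_i\rho_i$. It counts all private parameters, including secret weights and auxiliary initial conditions. A pair $(x,p)$ is an *implementation*.

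An algorithm proceeds in rounds. In each round, each edge carries a prescribed finite number of real messages. Every message is a fixed function of the sender's initial state, its perturbations and the messages it received earlier. From the same data each agent forms an estimate, which must converge to $\frac1N\sum_i x_i$ in every implementation. The algorithm is *linear*, or *analytic*, if the message functions are linear, or real-analytic on their whole Euclidean domains.

The members of a coalition $C\subset\mathcal V$ follow the algorithm and pool what they see. Their information set $\Phi_C$ consists of their initial states, their perturbations, and all messages that they send or receive. We use the privacy notion of [1].

**Definition 1.** An agent $\upsilon\notin C$ is *private against $C$* if, for every implementation and every $\xi\in\mathbb R$, some implementation with $x_\upsilon=\xi$ has the same $\Phi_C$. For $1\le t\le N-2$, an algorithm is *$t$-private* if every agent is private against every coalition of at most $t$ other agents.

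For a linear algorithm, it suffices to find a *variation* $(\delta x,\delta p)$ that leaves $\Phi_C$ unchanged and has $\delta x_\upsilon\ne0$.

**Remark 1.** Definition 1 protects each state separately. It permits the attackers to learn some combinations of several states, and our algorithms do reveal such combinations. This is why our results are consistent with [12].

The first lemma is a standard cut-and-paste argument; see [7], [11].

**Lemma 1.** In every algorithm, the messages sent and received by $\upsilon$ determine $x_\upsilon$.

*Proof.* Suppose two implementations agree on these messages. Form a third, taking $(x_\upsilon,p_\upsilon)$ from the second and all other data from the first. By induction on the rounds, $\upsilon$ acts as in the second implementation and every other agent acts as in the first. The first and third implementations therefore have the same average, and hence the same $x_\upsilon$. ∎

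We also use two results on disjoint paths.

**Lemma 2** ([14], [15]). Let $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ be distinct agents.

1. If $\mathcal G$ is undirected and $10\ell$-connected, there are vertex-disjoint paths from $a_i$ to $b_i$, $i=1,\dots,\ell$.
2. There is a function $L$ such that, if $\mathcal G$ is $L(\ell)$-connected, there are directed paths from $a_i$ to $b_i$, $i=1,\dots,\ell$, with every agent on at most two of them.

We may take $L$ nondecreasing, with $L(\ell)\ge2\ell$.

## III. Single-Perturbation Updating Rule and Privacy Analysis

Fix any agent $s$. It will be the only agent that chooses a perturbation. A pair of neighbors is a *bridge* if deleting the edges between them disconnects the underlying undirected graph. Part 1 of the next lemma goes back to Boesch and Tindell [16].

**Lemma 3.** There are a strongly connected spanning subgraph $\mathcal G'$ with the same neighbor relation as $\mathcal G$, and a spanning tree $T$ of $\mathcal G'$ directed away from $s$, such that:

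1. opposite edges of $\mathcal G'$ occur only on bridges;
2. no edge of $\mathcal G'$ joins two agents with the same parent in $T$.

*Proof.* Take $\mathcal G'$ minimal among strongly connected spanning subgraphs with the same neighbor relation. Suppose it contains $(i,j)$ and $(j,i)$, and delete both. By minimality, neither of $i,j$ now reaches the other. Every agent is still reachable from one of them and still reaches one of them.

Let $X$ and $Y$ be the sets reachable from $i$ and from $j$. Agents of $X$ cannot reach $j$, so they reach $i$. Likewise, agents of $Y$ reach $j$. Thus $X$ and $Y$ partition $\mathcal V$ and no remaining edge joins them, so $\{i,j\}$ is a bridge.

Choose $T$ to maximize the sum of the depths. If an edge $(u,v)$ joined two agents with the same parent, making $u$ the parent of $v$ would increase this sum. ∎

Let $\pi(v)$ be the parent of $v$ in $T$, and let $n_v$ be its number of children. Take any spanning tree of $\mathcal G'$ directed toward $s$, and keep only its paths from the leaves of $T$ to $s$. Call the resulting tree $R$. It contains all leaves of $T$, and every leaf of $R$ is a leaf of $T$.

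Let $R_v$ be the set of agents whose path in $R$ passes through $v$, including $v$, with $R_v=\emptyset$ if $v\notin R$. Put $e_v=1$ if $v\in R$ and $e_v=0$ otherwise.

**Algorithm 1.**

*Scrambling phase.*

1. Agent $s$ chooses $p\in\mathbb R$, sends $y_s=p$ to its children in $T$, and sets $z_s=x_s-2n_sy_s$.
2. On receiving $y_{\pi(v)}$, agent $v\ne s$ computes
$$y_v=\frac{x_v+(2-e_v)y_{\pi(v)}}{2n_v+e_v},\qquad z_v=e_v\,(y_v+y_{\pi(v)}),\tag{1}$$
and sends $y_v$ to its children in $T$.

*Convergence phase.*

3. Starting from the leaves of $R$, each $v\in R\setminus\{s\}$ sends $F_v=\sum_{a\in R_v}z_a$ to its parent in $R$.
4. Agent $s$ computes $\frac1N\sum_v z_v$, and this value is passed down $T$.

The denominator in (1) is positive because every leaf of $T$ lies in $R$.

**Theorem 1.** Under Assumption 1, Algorithm 1 gives every agent the exact average after at most $3(N-1)$ scalar messages.

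*Proof.* By (1), $z_v=x_v+2y_{\pi(v)}-2n_vy_v$ for $v\neq s$. Summing over all agents cancels every $y_v$, so $\sum_vz_v=\sum_vx_v$. Since $z_v=0$ outside $R$, Step 3 gives this sum to $s$. Each of the three passes along a tree uses at most $N-1$ messages. ∎

### A. Privacy Preservation Against an Internal Agent

Let $m$ be the attacker. We use $x_s$ and $(y_v)_{v\in\mathcal V}$ as coordinates on the implementations. This is an invertible linear change of variables, since $p=y_s$ and
$$x_v=(2n_v+e_v)y_v-(2-e_v)y_{\pi(v)},\qquad v\ne s.\tag{2}$$

Put $J=\{m,\pi(m)\}$, or $J=\{s\}$ if $m=s$. For each child $c$ of $m$ in $R$, select one leaf of $R$ in $R_c$ and call it a *pivot*. A pivot is a leaf of $T$, so it is not of the form $\pi(v)$, and it lies outside $J$. Call an agent *free* if it is neither a pivot nor in $J$.

**Lemma 4.** Every choice of $\delta y_v$ on the free agents extends to a variation that has $\delta y=0$ on $J$ and leaves $\Phi_{\{m\}}$ unchanged.

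*Proof.* Set $\delta y=0$ on $J$. The coordinate of the pivot in $R_c$ has coefficient one in $F_c$, and it occurs in no $F_{c'}$ for another child $c'$ of $m$. Choose its variation so that $\delta F_c=0$.

If $m\ne s$, then $\delta x_m=0$ by (2), and we choose $\delta x_s$ so that the average is unchanged. If $m=s$, take $\delta x_s=0$. Then $p$, $z_s$ and the average are unchanged. In both cases the data of $m$ and all messages it receives are unchanged. ∎

**Theorem 2.** Under Assumption 1, Algorithm 1 uses one perturbation, and for all $\upsilon\ne m$, agent $\upsilon$ is private against $m$ if and only if it has a neighbor other than $m$. If it has none, $m$ determines $x_\upsilon$ under every algorithm.

*Proof.* The last assertion is Lemma 1. Suppose that $\upsilon$ has a neighbor other than $m$. We apply Lemma 4 in three cases, with unspecified free coordinates set to zero.

*Case 1: $\upsilon\ne s$ and $\upsilon$ is not a pivot.* If $\upsilon$ is free, take $\delta y_\upsilon=1$. Otherwise $\upsilon=\pi(m)$, so $\pi(\upsilon)$ is free, and we take $\delta y_{\pi(\upsilon)}=1$. Exactly one of the two terms in (2) changes, so $\delta x_\upsilon\ne0$.

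*Case 2: $\upsilon$ is the pivot in $R_c$.* Take $\delta y=1$ on all free agents. Since $z_\upsilon=x_\upsilon+2y_{\pi(\upsilon)}$ and $\delta F_c=0$,
$$-\delta x_\upsilon=2\,\delta y_{\pi(\upsilon)}+\sum_{a\in R_c\setminus\{\upsilon\}}\big(\delta y_a+\delta y_{\pi(a)}\big).$$
No index on the right is a pivot. It is therefore enough to show that one of them is free.

Any $a\in R_c\setminus\{\upsilon\}$ is free or equals $\pi(m)$, and in the latter event $\pi(a)$ is free. So assume $R_c=\{\upsilon\}$, which makes $(\upsilon,m)$ an edge of $\mathcal G'$. Part 2 of Lemma 3 excludes $\pi(\upsilon)=\pi(m)$. If $\pi(\upsilon)=m$, then $\{m,\upsilon\}$ is a bridge, with $s$ on the side of $m$. The other side consists of $\upsilon$ and its descendants in $T$. As $\upsilon$ is a leaf of $T$, its only neighbor would be $m$, contrary to assumption. Hence $\pi(\upsilon)$ is free.

*Case 3: $\upsilon=s$.* Let $B=R\setminus(\{s\}\cup R_m)$. The average and $\sum_{a\in R_m}z_a$ are unchanged, so
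$$\delta x_s=2n_s\,\delta y_s-\sum_{a\in B}\big(\delta y_a+\delta y_{\pi(a)}\big).$$
Again no index is a pivot. If $\pi(m)\ne s$, then $s$ is free, and $\delta y_s=1$ gives $\delta x_s\ge n_s>0$. If $\pi(m)=s$ and $B\neq\emptyset$, then any $a\in B$ is free, and $\delta y_a=1$ gives $\delta x_s<0$.

It remains to exclude $\pi(m)=s$ with $B=\emptyset$. In that event $(m,s)$ is an edge of $R$, so $\{s,m\}$ is a bridge. Agent $s$ has another neighbor, and descending in $T$ from it leads to a leaf on the side of $s$. This leaf lies in $R_m$. Its path in $R$ thus crosses the bridge to $m$ without visiting $s$, which is impossible. ∎

**Remark 2.** If every agent has at least two neighbors, no algorithm attains the conclusion of Theorem 2 with $\rho=0$. The earliest nonconstant message would be a function of its sender's state alone, and the receiver could rule out some values of that state.

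### B. Privacy Preservation Against External Eavesdroppers

An eavesdropper who hears every message is handled in [1] by assuming that the agents share one scalar that it does not know. By Lemma 1, some such assumption is unavoidable.

The same assumption serves for all algorithms in this paper. Given a shared secret $\sigma$, run the algorithm on the values $x_i+\sigma$ and subtract $\sigma$ locally from the result. Adding $\xi$ to every $x_i$ and subtracting $\xi$ from $\sigma$ changes no message, so the eavesdropper cannot determine any $x_i$. Internal attackers know $\sigma$, so the guarantees against them are unaffected. As in [1], the two kinds of attacker are assumed not to cooperate.

## IV. Collusion-Resistant Updating Rule and Privacy Analysis

A *split* $(u,Q,H)$ consists of an agent $u$, a set of recipients $Q\subseteq\mathcal V\setminus\{u\}$, and a *route* $H\supseteq Q\cup\{u\}$. Every agent of $H$ must be reachable from $u$ inside $H$. To perform the split, $u$ subtracts an amount $a$ from its current state and sends $a$ through $H$. Each recipient adds $a/|Q|$ to its state, and the other agents of $H$ only relay. If $Q=\emptyset$, nothing is done.

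Partition the agents into groups $\mathcal V_1,\dots,\mathcal V_n$ of a size $M$ to be chosen. Only the last group may be smaller.

**Algorithm 2.**

*Scrambling phase.*

1. Perform a linear seeding step, specified below. It preserves the sum of the states, and its messages and state increments depend only on the perturbations.
2. For $j=1,\dots,n-1$ in turn, every $u\in\mathcal V_j$ performs a split $(u,Q_u,H_u)$ with $Q_u\subseteq\mathcal V_{j+1}$. The amount is its entire current state.

*Convergence phase.*

3. The resulting states are flooded through the network and averaged.

Splits preserve the sum, so the exact average is reached in finite time. On a balanced graph, Step 3 may be replaced by the usual Laplacian iteration. Perturbations are chosen only in Step 1.

**Lemma 5.** Consider a split $(u,Q,H)$ with $Q\ne\emptyset$. Suppose that it belongs to Step 2, or that it belongs to Step 1 and its amount is a perturbation of $u$ used nowhere else. If $C\cap H=\emptyset$, every agent of $Q\cup\{u\}$ is private against $C$.

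*Proof.* Take $\delta x_u=1$ and $\delta x_w=-1/|Q|$ for $w\in Q$. For a split in Step 1, also raise its perturbation by one. No earlier message changes, since an agent's state affects no message before its own turn in Step 2, or before Step 3 for the last group. The amount of the split rises by one, and after the split all states have their original values. Hence all changed data and messages are confined to $H$. ∎

### A. A Number of Perturbations Independent of the Network Size

The seeding step below uses the symmetric polynomial form of Blom's key distribution [17]. Shares are passed on by interpolation, as in [18].

**Theorem 3.** Let $t\ge1$.

1. Every $40(t+1)^3$-connected undirected graph has a $t$-private linear algorithm with $t(t+1)/2$ perturbations.
2. There is a function $\kappa_0$ such that every $\kappa_0(t)$-connected directed graph has a $t$-private linear algorithm with $t(2t+1)$ perturbations.

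*Proof.* Put $\gamma=1$ in part 1 and $\gamma=2$ in part 2, and let $\tau=\gamma t$. Choose a prime $q$ with $\tau<q\le2\tau$, and set
$$M=(\tau+1)q,\qquad \ell=(2\tau+1)M.$$
In part 1 we have $10\ell+2M\le40(t+1)^3$. In part 2 define $\kappa_0(t)=L(\ell)+2M$. In both cases $N>2M$.

*Step 1: Routing.* Let $Z$ be a set of at most $2M$ agents, and prescribe at most $\ell$ ordered pairs of agents of $Z$. For each pair, choose an out-neighbor of its first agent and an in-neighbor of its second. The degrees are large enough for all these choices to be distinct and outside $Z$. Apply Lemma 2 to them in $\mathcal G-Z$. The prescribed pairs are then joined by paths whose inner vertices avoid $Z$, with each inner vertex on at most $\gamma$ paths.

*Step 2: The splits.* Label the agents of each group by distinct elements of $\{0,\dots,\tau\}\times\mathbb Z_q$. The recipients of $(a,b)\in\mathcal V_j$ are the agents $(a',b')\in\mathcal V_{j+1}$ with
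$$b+b'\equiv aa'\pmod q.$$
Every agent of $\mathcal V_{j+1}$ has $\tau+1$ senders. Two distinct agents share at most one sender, since subtracting their congruences leaves at most one value of $a$.

Let $H_u$ be the vertex set of the paths from $u$ to its recipients. For each $j$, obtain these paths from Step 1 with $Z=\mathcal V_j\cup\mathcal V_{j+1}$. Paths for different $j$ may overlap arbitrarily.

Also number the agents of $\mathcal V_1$ by $1,\dots,M$. When routing $\mathcal V_1\cup\mathcal V_2$, include a *seeding path* from $i$ to $k$ for all $i\le\tau$ and $i<k\le M$. This makes at most $(\tau+1)M+\tau M=\ell$ pairs.

*Step 3: The seeding.* Agent $i\le\tau$ chooses the perturbations $f(i,k)$, $i\le k\le\tau$. There are $\tau(\tau+1)/2$ in total, as claimed. They parametrize the symmetric polynomials $f(X,Y)$ of degree less than $\tau$ in each variable.

For $i=1,\dots,\tau$ in turn, agent $i$ interpolates $f(i,\cdot)$ from its own choices and the values it has received. It then sends $f(i,k)$ along the seeding path to each $k>i$. Every $k\in\mathcal V_1$ now knows $f(k,\cdot)$, and it adds $\lambda_kf(k,0)$ to its state, where
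$$\lambda_k=(-1)^k\binom{M-1}{k-1}.$$
These increments sum to zero, because an $(M-1)$th finite difference annihilates polynomials of degree less than $\tau$.

*Step 4: Privacy outside the first group.* Let $|C|\le t$ and $\upsilon\in\mathcal V_{j+1}\setminus C$. Consider the routes of the $\tau+1$ senders of $\upsilon$. A member of $C$ in $\mathcal V_j\cup\mathcal V_{j+1}$ lies in at most one of them, and any other member lies in at most $\gamma$. At most $\tau$ routes meet $C$, so Lemma 5 applies to one of them.

*Step 5: Privacy in the first group.* Let $\upsilon\in\mathcal V_1\setminus C$. Since $\mathcal V_2$ is full, $Q_\upsilon\ne\emptyset$. By Lemma 5, we may assume that some $c_0\in C$ lies in $H_\upsilon$.

Form a set $I\subseteq\mathcal V_1\setminus\{\upsilon\}$ by taking $C\cap\mathcal V_1$ and, for each seeding path with an inner vertex in $C$, one endpoint other than $\upsilon$. Each member of $C$ contributes at most $\gamma$ elements. The member $c_0$ contributes at most $\gamma-1$, since it lies in $\mathcal V_2$ or is already an inner vertex of a path of $H_\upsilon$. Thus $|I|\le\tau-1$.

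Put $g(X)=\prod_{i\in I}(X-i)$, and consider the variation
$$\delta f(X,Y)=g(X)g(Y),\qquad \delta x_k=-\lambda_kg(k)g(0)\quad(k\in\mathcal V_1).$$
It is admissible because $\deg g<\tau$. It leaves all states after the seeding unchanged, and hence all later messages. Since $g$ vanishes on $I$, it also preserves the data of $C$ and every seeding message seen by $C$. Finally, $\delta x_\upsilon\ne0$ because $\upsilon\notin I$ and $0\notin I$. ∎

**Remark 3.** The variation in Step 4 involves few agents, so its protection does not fade as $N$ grows. Suppose that the initial states are independent Gaussians of variance one, independent of $p$. The component of $x$ along this variation is then independent of $\Phi_C$. In part 1, every estimate of the state of an honest agent outside $\mathcal V_1$ therefore has mean-square error at least $\delta x_\upsilon^2/\|\delta x\|^2\ge 1/((t+1)(t+2))$.

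### B. Directed Graphs of Low Connectivity

At the price of a logarithmic factor in $\rho$, the required connectivity becomes nearly linear in $t$. We need routes that rarely visit any given agent. A related packing theorem for undirected graphs appears in [19], and the proof below adapts the spider argument of Klein and Ravi [20].

**Lemma 6.** Let $\mathcal G$ be $\kappa$-connected and $\emptyset\ne Q\subseteq\mathcal V\setminus\{u\}$. There is a random route $H$ for $u$ and $Q$ such that
$$\Pr(c\in H)\le\frac{4(1+\ln|Q|)}{\kappa}\qquad\text{for all }c\notin Q\cup\{u\}.$$

*Proof.* Let $w\ge0$ be vertex weights of total one that vanish on $Q\cup\{u\}$. By the minimax theorem, it suffices to find, for each such $w$, a route whose weight is at most the stated bound. Let $d(z,y)$ be the least weight of the inner vertices of a directed path from $z$ to $y$.

We maintain sets $A$ and $Y\subseteq A\setminus\{u\}$ such that all of $A$ is reachable from $Y\cup\{u\}$ inside $A$. Initially $A=Q\cup\{u\}$ and $Y=Q$. While $j=|Y|>0$, put $r=2/(j\kappa)$. If $d(u,y)\le r$ for some $y\in Y$, add a corresponding path to $A$ and remove $y$ from $Y$.

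Otherwise, define
$$\alpha(z,y)=\min\{w(z),\ \max\{0,\ r-d(z,y)\}\}\quad(z\ne y),\qquad \alpha(y,y)=0.$$
For $y\in Y$ there is no edge $(u,y)$, so Menger's theorem gives $\kappa$ internally disjoint paths from $u$ to $y$. Each has inner weight greater than $r$. List the inner vertices of one such path backward from $y$ as $z_1,z_2,\dots$, and put $W_i=w(z_1)+\dots+w(z_i)$, with $W_0=0$. Since $d(z_i,y)\le W_{i-1}$,
$$\alpha(z_i,y)\ge\min\{W_i,r\}-\min\{W_{i-1},r\}.$$
These differences sum to $r$. Hence $\sum_z\sum_{y\in Y}\alpha(z,y)\ge j\kappa r=2$, and some $z$ satisfies $\sum_y\alpha(z,y)\ge2w(z)>0$.

The set $Y'=\{y\in Y:\alpha(z,y)>0\}$ has at least two elements, and
$$w(z)+\sum_{y\in Y'}d(z,y)\le\sum_{y\in Y'}\big(\alpha(z,y)+d(z,y)\big)\le|Y'|\,r.$$
Add to $A$ the vertex $z$ and lightest paths from $z$ to the members of $Y'$, and replace $Y'$ by $z$ in $Y$. Then $|Y|$ drops by at least $|Y'|/2$.

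In either case, each unit decrease of $|Y|$ costs at most $2r=4/(j\kappa)$. When $Y$ is empty, $A$ is a route of weight at most $\frac4\kappa\sum_{i=1}^{|Q|}\frac1i$. ∎

**Theorem 4.** Let $t\ge1$ and $M=\lceil11t(t+1)\ln N\rceil$. Every $\kappa$-connected directed graph with $\kappa\ge8t(1+\ln M)$ has a $t$-private linear algorithm with at most $M$ perturbations.

*Proof.* Use Algorithm 2 with group size $M$. The seeding consists of $M$ splits with recipients in $\mathcal V_1$, each having a new perturbation as its amount. We design all splits independently at random:

- The sender of a seeding split is uniform in $\mathcal V$.
- In every split, each agent of the receiving group, other than the sender, is a recipient independently with probability $1/(2t)$.
- Given the sender and the recipients, the route is drawn from Lemma 6.

Fix $C$ with $|C|=t$, and fix $\upsilon\notin C$. Call a split *good* if $\upsilon\in Q$ and $H\cap C=\emptyset$. Consider a split into the group of $\upsilon$ whose sender is outside $C\cup\{\upsilon\}$. With probability at least $1/(4t)$, its recipients include $\upsilon$ and avoid $C$. Given such recipients, its route avoids $C$ with probability at least $1/2$. It is therefore good with probability at least $1/(8t)$.

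If $\upsilon\notin\mathcal V_1$, at least $M-t\ge3M/4$ senders qualify. If $\upsilon\in\mathcal V_1$, each of the $M$ senders qualifies with probability $1-(t+1)/N\ge3/4$. In both cases, the probability that no split is good is at most
$$\exp\!\Big(-\frac{3M}{32t}\Big)<N^{-(t+1)}.$$
There are at most $N^{t+1}$ pairs $(\upsilon,C)$, so some design has a good split for every pair. Fix this design and make it public. Lemma 5 gives privacy against all coalitions of size $t$, and hence against smaller ones. ∎

## V. Lower Bounds on the Number of Perturbations

Counting real parameters requires some regularity, since one real number can encode several. Our first bound covers all analytic algorithms, including those that converge only asymptotically. Its counting step is related to those of [9], [10], which assume the stronger privacy requirement.

We regard messages as functions of $(x,p)\in\mathbb R^{N+\rho}$. Let $\Theta_\upsilon$ be the family of messages sent or received by $\upsilon$.

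**Lemma 7.** For a $t$-private analytic algorithm, there is a point $(x,p)$ at which, for all $|C|\le t$ and $\upsilon\notin C$,
$$dx_\upsilon\in\operatorname{span}d\Theta_\upsilon,\qquad dx_\upsilon\notin\operatorname{span}d\Phi_C.\tag{3}$$

*Proof.* The differentials of a family of analytic functions have their maximal rank on a dense open set, because a nonzero analytic minor has a nowhere dense zero set. Choose a point where this holds for each of the finitely many families $\Theta_\upsilon$, $\Phi_C$ and $\Phi_C\cup\{x_\upsilon\}$.

Choose members of $\Theta_\upsilon$ whose differentials form a basis of $\operatorname{span}d\Theta_\upsilon$ at this point. Locally their common level set is a connected manifold. By maximality of the rank, every member of $\Theta_\upsilon$ is constant on it. So is $x_\upsilon$, by Lemma 1. This proves the first relation.

Let $r$ be the maximal rank of $d\Phi_C$, and let $\phi$ consist of $r$ members with independent differentials at the chosen point. The image of $\phi$ contains an open subset of $\mathbb R^r$. By privacy, the restriction of $\phi$ to $\{x_\upsilon=0\}$ has the same image. Sard's theorem shows that this restriction has rank $r$ somewhere. Thus $\Phi_C\cup\{x_\upsilon\}$ has maximal rank $r+1$, which proves the second relation. ∎

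**Theorem 5.** On any graph, a $t$-private analytic algorithm has $\rho\ge t(t+1)/2$. Consequently, on every $40(t+1)^3$-connected undirected graph, the minimum of $\rho$ over such algorithms is exactly $t(t+1)/2$.

*Proof.* Work at the point given by Lemma 7, and list the scalar messages one at a time in chronological order. Let $O_v$ be the span of $dx_v$ and the differentials of the perturbations of $v$. These spaces are linearly independent, and $\dim O_v=\rho_v+1$.

By the chain rule, the differential of a message sent by $v$ is an element of $O_v$ plus a combination of differentials of messages that $v$ received earlier. Let $O_v^k$ be the span of these elements of $O_v$ over the first $k$ messages. Let $D^k$ be the span of the differentials of the first $k$ messages, and let $D_v^k$ be the span of those sent or received by $v$. Induction on $k$ gives
$$O_v^k\subseteq D_v^k\subseteq D^k=\bigoplus_uO_u^k.$$

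Call $v$ *spent* at time $k$ if $dx_v\in O_v^k$, or equivalently if $dx_v\in D^k$. By (3), every agent is eventually spent. A message can make only its sender spent. Hence at some time $k$ exactly $t$ agents $v_1,\dots,v_t$ are spent. Every other agent has $\dim O_v^k\le\rho_v$, so
$$\dim D^k\le\rho+t.\tag{4}$$

Put $E_j=D_{v_1}^k+\dots+D_{v_j}^k$ and $E_0=\{0\}$. We claim that
$$\dim E_j-\dim E_{j-1}\ge t-j+2.$$
Otherwise $E_j$ is spanned by $E_{j-1}$ and the differentials of at most $t-j+1$ messages sent or received by $v_j$. Let $C$ consist of $v_1,\dots,v_{j-1}$ and the other endpoints of these messages. Then $|C|\le t$ and $v_j\notin C$, while $dx_{v_j}\in E_j\subseteq\operatorname{span}d\Phi_C$. This contradicts (3).

Summing over $j$ gives $\dim D^k\ge t(t+1)/2+t$, and (4) yields the bound. The last assertion follows from Theorem 3. ∎

Theorem 2 needs only strong connectivity. The next result shows that this is special to a single attacker, and it requires no regularity.

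**Theorem 6.** Let $t\ge2$, $n\ge2$ and $N=3n+t-1$. There is a $(t-1)$-connected undirected graph on $N$ agents, each with at least $t+1$ neighbors, on which every $t$-private algorithm has $\rho\ge n$.

*Proof.* Take $n$ disjoint triangles and $t-1$ hubs, and join each hub to all other agents. The claims on connectivity and degrees are immediate. Suppose that no agent of some triangle $K$ has a perturbation.

Fix all data outside $K$ and let the three initial states in $K$ vary. Since the average varies, there is a first round in which some message is not constant over this family of implementations. Its sender $\upsilon$ lies in $K$, and its value is a nonconstant function $\psi(x_\upsilon)$. Let $C$ consist of the hubs and the receiver of this message, so that $|C|\le t$.

Fix a member of the family, and consider any implementation $(\tilde x,\tilde p)$ with the same $\Phi_C$. The hubs send the same messages to $K$ in both. Up to the round in question, the agents of $K$ therefore act as in the member of the family with states $\tilde x_K$. It follows that $\psi(\tilde x_\upsilon)=\psi(x_\upsilon)$, which excludes some values of $\tilde x_\upsilon$ and contradicts privacy. Hence every triangle contains a perturbation. ∎

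**Remark 4.** On these graphs every agent keeps an honest neighbor against any $t$ attackers, so one perturbation per edge, as in [1], does achieve $t$-privacy. Theorem 6 also shows that the connectivity in Theorem 4 is within a factor $O(\log(t\log N))$ of the least that could guarantee its conclusion for large $N$.

## VI. Numerical Example

Consider the unbalanced graph with edges $(1,2)$, $(2,3)$, $(3,4)$, $(4,2)$, $(3,5)$, $(5,1)$, and let $s=1$. The tree $T$ has edges $(1,2),(2,3),(3,4),(3,5)$, and $R$ is the path $4\to2\to3\to5\to1$. The table lists two implementations of Algorithm 1.

| | First implementation | Second implementation |
|---|---|---|
| $x$ | $(7,3,1,-2,-15)$ | $(17,-7,1,-12,-5)$ |
| $p$ | $9$ | $19$ |
| $y$ | $(9,4,1,-1,-14)$ | $(19,4,1,-11,-4)$ |
| $z$ | $(-11,13,5,0,-13)$ | $(-21,23,5,-10,-3)$ |

In both, agent 3 holds $x_3=1$ and receives $y_2=4$, $F_2=13$ and the average $-6/5$. Its information set is the same, although all four other initial states have changed.

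## VII. Conclusions

The privacy condition of [1] can be attained on every strongly connected graph with one scalar perturbation. Against $t$ colluders on sufficiently connected undirected graphs, the optimal number for analytic algorithms is $t(t+1)/2$, independently of the network size. Sufficiently connected directed graphs need less than four times as many. We have not determined the exact number for directed graphs, or whether connectivity linear in $t$ already permits a number independent of $N$.
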